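# The Cost of Numerically Stable Closed Forms for Prediction Gaps of Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gajewski et al. (2025) gave a closed form with $O(n^2)$ operations for the squared prediction gap of a tree ensemble with $n$ nodes, and found it numerically stable in experiments. We determine what a *guarantee* of stability costs. By a closed form we mean a branch-free program that adds, subtracts, multiplies, and divides only by the single-feature probabilities it is given. We call it stable if some finite precision ensures relative error at most $1/2$ in the standard model of rounding.

For Gaussian perturbations with $\sigma\le1$ and tree depth $C\log n\le D\le n$, where $C$ is a constant, the shortest stable closed form has worst-case size $n^{\Theta(\log(D/\log n))}$. The lower bound is unconditional. Polynomial size suffices at logarithmic depth, and $O(n^2)$ at constant depth. For arbitrary independent perturbations and $m\ge C$ trees with $L\ge m$ leaves each, the worst-case size of stable division-free closed forms is $L^{\Theta(m)}$.

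## 1 Introduction

A common test of a feature attribution is to perturb the features it declares important and see how much the prediction moves (Agarwal et al. 2022). For a model $f$, an input $x$ and a feature set $S$, Gajewski et al. (2025) measure this movement by the *squared prediction gap*
$$\mathrm{PG}^2(x,S):=\mathbb E\big[(f(x')-f(x))^2\big],$$
where $x'$ arises from $x$ by adding independent noise to the features in $S$. For a tree ensemble, they expand the square into a sum over pairs of leaves and evaluate it in $O(n^2)$ time. Rounding is then the only source of error, and in their experiments with depth at most four it was harmless.

The sum has terms of both signs, however. Take one stump with leaf values $1$ and $2$, where $f(x)=1$ and the noise crosses the threshold with probability $p$. The formula computes $p$ as $1-(1-p)$. For Gaussian noise with $\sigma=0.1$ and a threshold at distance $0.6$, single precision returns $0$ instead of about $10^{-9}$. Relative accuracy is the natural requirement here, since the greedy ranking of Gajewski et al. compares gaps with each other, however small they are.

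This example is repaired by subtracting $f(x)$ from the leaves. Moreover, the problem is always well conditioned: $\mathrm{PG}^2$ is a multilinear polynomial with nonnegative coefficients in the probabilities of the intervals between consecutive thresholds. One may therefore hope for a rearranged formula that is both short and accurate.

Rounding errors of particular tree explanation algorithms have been analysed or certified by Karczmarz et al. (2022), Wettenstein, Mitchell, and Yu (2026), and Guha (2026). We know of no lower bound on the cost of stability in this area. Elsewhere, Miller (1975) showed that a strong form of stability forces cubic cost for matrix multiplication, and Demmel et al. (2008) studied which polynomials can be evaluated accurately at all. Exponential lower bounds are known when subtraction is forbidden (Valiant 1980; Jerrum and Snir 1982; Loconte et al. 2024). They do not settle our question, because an accurate program may subtract.

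### 1.1 Our Contribution

**Lower Bounds.** We show that no short and accurate rearrangement exists in general. For $C\log n\le D\le n$, we construct an ensemble of depth at most $D$ for which every closed form that is stable under Gaussian perturbations has size $n^{\Omega(\log(D/\log n))}$ (Theorem 4.2). For deep trees this is $n^{\Omega(\log n)}$, against $O(n^2)$ without the stability requirement.

For division-free programs we also obtain a trade-off at each fixed noise level, with all inputs within distance $1$ of the thresholds. Below the size above, a program of polynomial degree needs $1/(3\sigma^2)-O(\log^2n)$ bits of precision, even if it is tailored to $\sigma$ (Theorem 4.1). The proof uses one rounded multiplication at a time, so exact summation does not help.

The algorithm of Gajewski et al. handles arbitrary independent perturbations. In that generality, stable division-free programs are no better, up to a constant in the exponent, than merging the ensemble into one tree (Theorem 4.3).

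**A Matching Construction.** For Gaussian perturbations, we rewrite any ensemble so that the sum over pairs becomes provably stable. The size is $n^{O(\log(2+D/\log n))}$, and a variant has size $O(4^DDn^2)$ (Theorem 5.1). Thus stability costs only a constant factor at constant depth, and its worst-case cost is polynomial exactly when $D=O(\log n)$.

**Scope.** Our lower bounds concern closed forms in the rounding model defined below. They do not cover programs that branch on computed values, adapt their precision, or divide by arbitrary intermediate results. General division can be very powerful (Fomin, Grigoriev, and Koshevoy 2016).

## 2 Preliminaries

Logarithms are binary and $n\ge2$. We write $\Phi$ for the standard normal c.d.f., and $C$ and $c$ for a sufficiently large and a sufficiently small positive absolute constant.

**Tree Models.** The model $f:\mathbb R^d\to\mathbb R$ is a sum of binary trees with tests of the form $\xi_q<\tau$. The trees have at most $n$ nodes in total and depth at most $D\ge1$. The thresholds of feature $q$ cut the line into *cells*. The cell containing $x_q$ is its *home cell*.

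**Closed Forms.** Fix $f$, $S$ and the home cells. A *closed form* is a straight-line program that may depend arbitrarily on these data. It starts from any real constants and from the *inputs* $\Pr[x'_q\in I]$, where $q\in S$ and $I$ is a union of consecutive cells. Each operation is an addition, a subtraction, a multiplication, or a division by an input. Algorithm 1 of Gajewski et al. has this form once its factors are regarded as inputs and empty intersections are skipped.

The *size* is the number of operations, all of which are assumed to feed into the output. The *degree* of a division-free program is defined formally: constants have degree $0$, inputs have degree $1$, sums and differences take the maximum, and products add degrees.

With $b$ bits of precision, the result of each operation is multiplied by its own factor $1+\delta$, where $|\delta|\le u:=2^{-b}$. Inputs and constants are exact. This is the traditional model of rounding (Demmel et al. 2008). A program is *$b$-accurate* for a target $G\ge0$ if its output is within $G/2$ of $G$ for all such errors.

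A closed form is *stable* on a family of instances if a single finite $b$ makes it $b$-accurate for $\mathrm{PG}^2$ on the whole family. The *Gaussian family* consists of all $x$ with the given home cells, with noise $\mathcal N(0,\sigma^2)$ for all $\sigma\in(0,1]$.

**Tools.** For a set $z$ of variable indices, let $t^z=\prod_{q\in z}t_q$, and let $F[z]$ be the coefficient of $t^z$ in a polynomial $F$. We use four known results.

**(T1)** (Bollobás 1988.) There is $\alpha>0$ such that, for every large even $k$, some 3-regular graph on $k$ vertices has at least $\alpha|W|$ edges leaving each set $W$ of at most $k/2$ vertices.

**(T2)** (Kaibel and Weltge 2015.) Consider a family of pairs of disjoint subsets of a $j$-element set. If $|A\cap B'|\ne1$ for all members $(A,B)$ and $(A',B')$, then the family has at most $2^j$ members.

**(T3)** (Markov's inequality; see Borwein and Erdélyi 1995.) If a polynomial $\psi$ of degree at most $\Delta$ satisfies $|\psi|\le A$ on a real interval of length $\lambda$, then $|\psi'|\le2\Delta^2A/\lambda$ there. By iteration and Taylor's formula, $|\psi|\le A\exp(2\Delta^2\eta/\lambda)$ at all complex points within distance $\eta$ of the interval.

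**(T4)** (Mahler 1962.) Let $\mathcal M(F)$ be the geometric mean of $|F|$ over the torus on which all variables have modulus $\eta$. Then $\mathcal M$ is multiplicative. If $F$ has degree at most $\Delta$, then $|F[z]|\le(\Delta/\eta)^{|z|}\mathcal M(F)$.

## 3 The Structure of Accurate Programs

In this section we prove a lower bound for an abstract target, which Section 4 realizes as a prediction gap. The target is a blockwise version of the unique-disjointness polynomial of de Wolf (2003). Loconte et al. (2024) used that polynomial on expanders against structured monotone circuits. The step that handles subtraction is in Section 3.3.

### 3.1 Counting Collisions

Let $k$ be a large multiple of $6$ and $\ell$ a large integer. Take the graph of (T1) on $[k]$ and replace each edge by $\ell$ parallel copies, obtaining $r=3k\ell/2$ edges. Call $W\subseteq[k]$ *balanced* if $k/3\le|W|\le2k/3$. Let $\kappa\ge\alpha k\ell/3$ be the least number of edges leaving a balanced set, and put
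$$s^*:=3^{-k}(3/2)^\kappa=2^{\Omega(k\ell)}.$$

An *option* of vertex $j$ is a pair $(j,A)$, where $A$ is a set of edges incident to $j$. Each vertex has $N=8^\ell$ options. Let $Q$ be the set of all $kN$ options. A *transversal* $z\subseteq Q$ contains one option of each vertex, and $z_W$ denotes its part on $W$. An edge *collides* in $z$ if both of its endpoints select it. Define
$$\phi(z):=1-\#\{\text{edges colliding in }z\}.$$
Then $|\phi|\le r$, and there are $3^r$ collision-free transversals.

A function $T$ on transversals is *split* if $T(z)=T'(z_W)\,T''(z_{\overline W})$ for some balanced $W$. Suppose $T$ is split and $Z$ is a set of collision-free transversals such that
$$|T(z)T(z')|>|T(y)T(y')|\quad\text{for all }z,z'\in Z\text{ and all transversals }y,y'\text{ with }\phi(y)=0.\tag{1}$$
For $z,z'\in Z$, the hybrids $y=z_W\cup z'_{\overline W}$ and $y'=z'_W\cup z_{\overline W}$ satisfy $T(y)T(y')=T(z)T(z')$. Hence $\phi(y)\ne0$, that is, $y$ does not have exactly one collision.

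Only the $j\ge\kappa$ edges leaving $W$ can collide in $y$. Fix the selections on all other edges, in one of $3^{r-j}$ ways. A member of $Z$ is then determined by two disjoint sets of cut edges: those selected from $W$ and those selected from $\overline W$. By (T2), at most $2^j$ such pairs occur. This proves the following.

**Lemma 3.1.** *If $T$ is split and a set $Z$ of collision-free transversals satisfies (1), then $|Z|\le(2/3)^\kappa3^r$.*

### 3.2 Splitting a Program

Consider a division-free program of size $s$ whose inputs are affine functions of $t\in\mathbb R^Q$. Let $P(t)$ be its output without rounding. We decompose $P$ in the manner of Valiant et al. (1983).

Let $U_g$ and $V_g$ be the operands of a multiplication $g$. If a new variable $Y_g$ is added to the result of every multiplication, the output becomes
$$P+\sum_gE_gY_g+(\text{terms of degree at least two in the }Y_g)\tag{2}$$
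for some polynomials $E_g(t)$.

Let a bar denote truncation to degree at most $2k/3$, and substitute $Y_g=\overline{U_gV_g}-\overline{U_g}\,\overline{V_g}$. By induction, every operation now holds the truncation of its original value, so the output is $\overline P$. All monomials of $Y_g$ have degree above $2k/3$. For a transversal $z$, therefore, neither $\overline P$ nor the last part of (2) contains $t^z$. Comparing coefficients gives
$$P[z]=\sum_g\ \sum_{(W_1,W_2,W_3)}U_g[z_{W_1}]\;V_g[z_{W_2}]\;E_g[z_{W_3}],\tag{3}$$
where the inner sum is over ordered partitions of $[k]$ with $|W_1|,|W_2|\le2k/3<|W_1|+|W_2|$. The larger of $W_1$ and $W_2$ is balanced.

**Lemma 3.2.** *Equation (3) expresses $z\mapsto P[z]$ as a sum of at most $3^ks$ split functions.*

### 3.3 Using Accuracy

The terms of (3) may cancel each other. We now show that, in an accurate program, each term separately is tiny wherever $\phi$ vanishes.

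The *face* of a transversal $z$ consists of all $t$ with $t_q\in[0,1/4]$ for $q\in z$ and $t_q=0$ otherwise. Suppose the program has size at most $s\ge1$ and degree at most $\Delta\ge1$. Suppose it is $b$-accurate on all faces for a target $G$ such that
$$|G(t)-\phi(z)^2t^z|\le\varepsilon\quad\text{on the face of every }z,\tag{4}$$
where
$$\varepsilon\le\left(\frac{u}{sr(8\Delta)^{4k}}\right)^2.\tag{5}$$
Put $\eta=1/(100\Delta^2)$. For intervals of length at least $0.24$, the growth factor in (T3) is then at most $e^{1/12}<1.1$.

*Collision-free coefficients are large.* Let $z$ be collision-free and define
$$\psi(a):=a^{-k}\sum_{y\subseteq z}(-1)^{k-|y|}P(a\mathbf 1_y).$$
The alternating sum keeps exactly the monomials whose set of variables is $z$. So $\psi$ is a polynomial of degree at most $\Delta$, and $\psi(0)=P[z]$.

For $a\in[\eta,1/4]$, accuracy and (4) give $|P(a\mathbf 1_z)-a^k|\le a^k/2+1.5\varepsilon$. For $y\ne z$ they give $|P(a\mathbf 1_y)|\le1.5\varepsilon$. By (5),
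$$|\psi(a)-1|\le\tfrac12+1.5\,\varepsilon\,(2/\eta)^k\le0.6.$$
Now (T3) yields $|\psi(0)-1|\le0.66$, and hence
$$P[z]\ge1/3.\tag{6}$$

*Each term is controlled by the target.* Let $T$ be a term of (3) that belongs to the multiplication $g$. We may assume that $g$ has positive formal degree, since otherwise $T=0$. Adding a variable to the result of $g$ then leaves all formal degrees unchanged, and so does scaling that result by a constant. In particular, $U_g$, $V_g$ and $E_g$ have degree at most $\Delta$.

Round $g$ with error $\delta$ and perform all other operations exactly. This amounts to setting $Y_g=\delta U_gV_g$. The output has degree at most $\Delta$ in $\delta$ and at most $\Delta$ in $t$, and its derivative at $\delta=0$ is $U_gV_gE_g$. For $|\delta|\le u$ the output stays within $G/2$ of $G$. So (T3), applied in $\delta$, gives
$$|U_gV_gE_g|\le\Delta^2G/u\quad\text{on every face.}$$

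Fix any transversal $z$ and set the variables outside $z$ to zero. Applying (T3) to the remaining $k$ variables one at a time, we bound $|U_gV_gE_g|$ on the torus of radius $\eta$ by $1.1^k\Delta^2(\phi(z)^2+\varepsilon)/u$. Applying (T4) to each of the three factors,
$$|T(z)|\le(\Delta/\eta)^k\,\mathcal M(U_gV_gE_g)\le K\,(\phi(z)^2+\varepsilon),\qquad K:=\frac{(110\Delta^3)^k\Delta^2}{u}.\tag{7}$$

*Covering.* For each term $T$, let $Z_T$ consist of the collision-free $z$ with $|T(z)|\ge1/(3^{k+1}s)$. By Lemma 3.2 and (6), these sets cover all $3^r$ collision-free transversals. If $\phi(y)=0$, then (7) and (5) give, for every $y'$,
$$|T(y)T(y')|\le2K^2r^2\varepsilon\le\frac{2}{s^2}\left(\frac{110}{4096}\right)^{2k}<\frac1{(3^{k+1}s)^2}.$$
Thus every $Z_T$ satisfies (1), and Lemma 3.1 yields $3^ks\,(2/3)^\kappa\ge1$.

**Lemma 3.3.** *Let a division-free program with affine inputs have size at most $s$ and degree at most $\Delta$. If it is $b$-accurate on all faces for a target satisfying (4) and (5), then $s\ge s^*$.*

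## 4 Lower Bounds for Tree Ensemble Models

Throughout this section, all features are perturbed.

### 4.1 Gaussian Perturbations

We use one feature per option, so $d=kN$. Call feature $q$ *on* if $\xi_q\ge0$. For $R\subseteq Q$, let $\omega_R$ be the indicator that no feature of $R$ is on. It is computed by a path-shaped tree with depth $|R|$ and $2|R|+1$ nodes.

Let $Q_j$ be the set of options of vertex $j$, and $Q_{j,e}$ the set of those that select the edge $e$. Define
$$f:=\prod_{j\in[k]}(1-\omega_{Q_j})\cdot\Big(1-\sum_{e=ij}(1-\omega_{Q_{i,e}})(1-\omega_{Q_{j,e}})\Big).$$
Since $\omega_R\,\omega_{R'}=\omega_{R\cup R'}$, expanding the product gives an ensemble of $2^k(1+4r)$ trees of the form $\pm\omega_R$.

Given $C\log n\le D\le n$, let $k$ be the largest multiple of $6$ not exceeding $\frac14\log n$, and let $\ell=\lfloor\frac1{12}\log(D/\log n)\rfloor$. The depth is at most $kN\le D$. The number of nodes is $O(\sqrt n\log^3n)$, which is at most $n$. Moreover, $s^*=n^{\Omega(\log(D/\log n))}$.

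Let all $x_q$ be negative, so that $f(x)=0$. After the perturbation, feature $q$ is on with probability $p_q=\Phi(x_q/\sigma)$. The nonconstant inputs are $p_q$ and $1-p_q$, and $\mathrm{PG}^2$ is a polynomial $\Gamma(p)$. If the features that are on form a transversal $z$, then $f=\phi(z)$. If they form a proper subset of one, then $f=0$. Therefore
$$\Gamma(p)=\phi(z)^2p^z\quad\text{whenever $p$ vanishes outside the transversal $z$.}\tag{8}$$

Fix $\sigma\le1$ and let $\theta=\Phi(-1/\sigma)$. Then $\theta<1/4$ and $\theta\le e^{-1/(2\sigma^2)}$. For $t$ on any face, the probabilities $p=t+\theta\mathbf 1$ lie in $[\theta,1/2)$, so they arise from some $x\in[-1,0)^d$.

The product distributions with parameters $t$ and $t+\theta\mathbf 1$ are within total variation distance $kN\theta$, and $f^2\le r^2$. Hence $G(t)=\Gamma(t+\theta\mathbf 1)$ satisfies (4) with $\varepsilon=r^2kN\theta$. By Lemma 3.3, a $b$-accurate program of size $s<s^*$ must violate (5), which means
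$$2^b>\frac{e^{1/(4\sigma^2)}}{s\,r^2\sqrt{kN}\,(8\Delta)^{4k}}.$$
Taking logarithms, and using $\frac14\log e>\frac13$ and $\log s=O(\log^2n)$, we obtain the trade-off.

**Theorem 4.1.** *Let $C\log n\le D\le n$. There is an ensemble with at most $n$ nodes, depth at most $D$, all thresholds $0$ and leaf values in $\{0,\pm1\}$, such that the following holds for every $\sigma\in(0,1]$. If a division-free closed form of degree at most $\Delta$ and size at most $n^{c\log(D/\log n)}$ is $b$-accurate for all $x\in[-1,0)^d$ under $\mathcal N(0,\sigma^2)$ perturbations, then*
$$b\ge\frac1{3\sigma^2}-O\big(\log n\cdot\log(n\Delta)\big).$$

### 4.2 Dividing by Inputs

Now take any closed form of size $s$ for the same ensemble, with divisions allowed, and suppose it is stable on the Gaussian family. It is then accurate for all $p\in(0,1/2)^d$ with some fixed $u\le1/4$. We turn it into a program without subtraction or division.

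*Divisions by $1-p_q$.* Restrict attention to $p\in(0,u]^d$. With the admissible error $\delta=-p_q$, a division by $1-p_q$ returns its numerator. We may therefore delete these divisions, and the remaining program is still accurate on this domain.

Treat its rounding errors as indeterminates. Every value is then a Laurent polynomial in $p$ whose coefficients are polynomials in the errors. Its *Newton polytope* is the convex hull of its exponent vectors in $p$.

*The output.* The output $\widehat P$ is bounded on $(0,u]^d$ for all admissible errors, so it has no negative exponents. By continuity and (8), we have $|\widehat P-\phi(z)^2p^z|\le\phi(z)^2p^z/2$ whenever $p\in[0,u]^d$ vanishes outside $z$. There are two cases.

- If $\phi(z)=0$, then no monomial of $\widehat P$ uses only variables of $z$. So $\mathbf 1_z$ lies outside the Newton polytope.
- If $\phi(z)\ne0$, then $p^z$ occurs in $\widehat P$ and divides every monomial that uses only variables of $z$. So $\mathbf 1_z$ is a vertex of the Newton polytope.

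*Removing subtraction.* Consider a sum or difference of two distinct operands, at least one of which is the result of an operation. The later such operand carries a factor $1+\delta$ on which the other operand does not depend. Hence no monomial cancels. Under multiplication, Newton polytopes add.

Build a new program as follows. Replace each operation of the form $v-v$ by $0$. Replace each sum or difference whose operands are both inputs or constants by the sum of the monomials in its exact result. Everywhere else, replace subtraction by addition, nonzero constants by $1$, and $1-p_q$ by $1+p_q$.

By induction, all Newton polytopes are preserved. The new output $P^+$ is therefore a polynomial with nonnegative coefficients, and $P^+[z]>0$ exactly when $\phi(z)\ne0$.

*Removing division.* We factor out monomials (compare Jukna, Seiwert, and Sergeev 2020). Discard zero values and write every other value as $v=p^{\nu(v)}\tilde v$, where $\nu(v)$ is the coordinatewise least exponent in $v$.

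Division by $p_q$ does not change $\tilde v$, and multiplication multiplies the polynomials $\tilde v$. At an addition, $\nu$ is the coordinatewise minimum over the operands, because nothing cancels. So $\tilde v$ is a combination of the operands' polynomials with monomial multipliers. These monomials have nonnegative exponents of size $2^{O(s)}$, as does $p^{\nu(P^+)}$, and each costs $O(ds)$ multiplications by repeated squaring. Thus $P^+$ is computed from $1$ and the $p_q$ by $s'=O(ds^2)$ additions and multiplications.

For this program all terms of (3) are nonnegative. They all vanish where $\phi=0$, and at each collision-free transversal one of them is positive. Apply Lemma 3.1 to the collision-free part of the support of each term. This gives $s'\ge s^*$. Since $d=k8^\ell$, it follows that $s=2^{\Omega(k\ell)}$.

**Theorem 4.2.** *For the ensemble of Theorem 4.1 and negative home cells, every closed form that is stable on the Gaussian family has size at least $n^{c\log(D/\log n)}$.*

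### 4.3 Arbitrary Independent Perturbations

Given $C\le m\le L$, choose the largest multiple $k$ of $6$ with $3k/2+1\le m$, and the largest $\ell$ with $N^2=64^\ell\le L/3$. Use $k$ features with thresholds $1,\dots,N$, and let $x=0$. Identify the $N$ non-home cells of feature $j$ with the options of vertex $j$.

Every tree first returns $0$ if some feature is in its home cell. Otherwise, one tree returns $1$. For each edge $ij$ of the 3-regular graph, another tree determines the cells of $i$ and $j$ and returns minus the number of collisions among the $\ell$ copies of $ij$. This gives at most $m$ trees, each with at most $k+N^2\le L$ leaves.

If the non-home cells have probabilities $p$, then $\mathrm{PG}^2=\sum_z\phi(z)^2p^z$. As before, $p=t+\theta\mathbf 1$ satisfies (4) with $\varepsilon=r^2kN\theta$, and all inputs are affine in $t$. For any given program and precision, a sufficiently small $\theta>0$ satisfies (5). Lemma 3.3 then gives $s\ge s^*=L^{\Omega(m)}$.

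Conversely, any ensemble can be merged into one tree with at most $L^m$ leaves (see Skwerer and Zhang 2015). Then $\mathrm{PG}^2$ is a sum of at most $L^m$ nonnegative terms, each a constant times at most $mL$ inputs. With balanced summation, each term meets $O(mL)$ roundings, so $O(\log(mL))$ bits suffice.

**Theorem 4.3.** *Let $C\le m\le L$. Over ensembles of at most $m$ trees with at most $L$ leaves each, the shortest division-free closed form that is stable for all independent perturbations has worst-case size $L^{\Theta(m)}$.*

## 5 Computing $\mathrm{PG}^2$ Stably

In this section we match Theorem 4.2. Fix any $f$, $S$ and home cells. Freeze the features outside $S$ and drop unused features, so that $d\le n$. Let $\mu$ denote probability under the Gaussian perturbation.

The function $h_0=f-f(x)$ is a sum of at most $n$ *terms*. Each is a multiple of the indicator of a box whose sides have at most $D$ finite endpoints in total. We will rewrite it as $h_0=\sum_Rc_R\mathbf 1_R$, using $M$ boxes $R=\prod_qR_q$, so that no summand is much larger than $h_0$ in $L^2(\mu)$. The closed form is then
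$$\mathrm{PG}^2(x,S)=\sum_{R,R'}c_Rc_{R'}\prod_q\mu(R_q\cap R'_q),\tag{9}$$
evaluated with balanced summation.

**Rewriting.** We recurse on pairs $(R,h)$, where $h$ is a list of terms and the pair represents $\mathbf 1_Rh$. We start from $(\mathbb R^d,h_0)$ and discard empty lists. If no term has a finite endpoint, then $h$ is a constant $c_R$ and we output $(R,c_R)$.

Otherwise, choose a feature $q$ and an endpoint $\tau$ occurring in $h$ that is outermost on its side of the home cell. Let $O$ be the half-line cut off by $\tau$ that does not contain $x_q$. The two cells adjacent to $\tau$ are the *outer* cell, which lies in $O$, and the *inner* cell.

Let $h^{\rm out}$ and $h^{\rm in}$ be $h$ with $\xi_q$ frozen in the respective cell. Let $h^\circ$ be $h$ composed with the map that moves $\xi_q$ from $O$ to the inner cell and fixes all other values. Since $h$ does not vary with $\xi_q$ inside $O$, we have
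$$\text{(A)}\quad h=h^\circ+\mathbf 1_O\,(h^{\rm out}-h^{\rm in}),\qquad\quad\text{(B)}\quad h=\mathbf 1_{\overline O}\,h^\circ+\mathbf 1_O\,h^{\rm out}.$$
These are threshold versions of the Davio and Shannon expansions of switching theory (Davio, Deschamps, and Thayse 1978). Either rule gives a first and a second child, with the indicators absorbed into $R$.

Give each term the type *in*, *out*, *both* or *neither*, according to which of the two cells its $q$-th side contains.

- In the first child, the *out* terms vanish, the *in* terms lose the endpoint $\tau$, and the others are unchanged.
- The second child keeps the *out* terms, together with the negated *in* terms under (A) or the *both* terms under (B). All of them lose their $q$-th side.

Neither child contains the endpoint $\tau$, so the recursion has depth at most $n$.

**Size.** Put $\lambda=1/(2+D/\log n)$, and give a term with $j$ finite endpoints the weight $(1-\lambda)^{-j}$. The initial total weight is at most $n\,4^{\lambda D}\le n^3$.

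Let $w_{\rm in},w_{\rm out},w_{\rm both}$ be the fractions of the current weight carried by these types. We use (A) if $w_{\rm in}\le w_{\rm both}$, and (B) otherwise. Let $w_1,w_2$ be the weights of the children relative to the current weight, and let $a=w_{\rm in}+w_{\rm out}$.

In each child, every *in* or *out* term vanishes or loses an endpoint, so $\max(w_1,w_2)\le1-\lambda a$. Furthermore,
$$w_1\le1-w_{\rm out},\qquad w_2\le w_{\rm out}+\min(w_{\rm in},w_{\rm both}).$$
These give $w_2\le a$ and $w_1+2w_2\le2$, and hence $\min(w_1,w_2)\le\min(a,2/3)$. For $\beta=1+\log_{3/2}(1/\lambda)$ we get
$$w_1^\beta+w_2^\beta\le1-\lambda a+(2/3)^{\beta-1}a=1.$$
Every nonempty list has weight at least $1$. By induction,
$$M\le n^{3\beta}=n^{O(\log(2+D/\log n))}.$$

Alternatively, we can always use (A). A term is then duplicated only when both copies lose an endpoint, so $M\le2^Dn$. A term also loses an endpoint whenever it enters a second child, so each output box has at most $D$ nontrivial sides. In this variant (9) has size $O(4^DDn^2)$.

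**Accuracy.** Let $\gamma$ be the least length of a cell, possibly infinite, and put
$$\rho:=\frac1{\Phi(\gamma/\sigma)-1/2}=O(1+\sigma/\gamma).$$
A home cell has probability at least $1/\rho$, by concavity of $\Phi$ on $[0,\infty)$. By log-concavity of $\Phi$, any other cell at distance $v\sigma$ from $x_q$ has probability at least
$$\Phi(-v)-\Phi(-v-\gamma/\sigma)\ge\Phi(-v)\big(1-2\Phi(-\gamma/\sigma)\big)\ge\Phi(-v)/\rho.$$
So at every step, the inner and outer cells both have probability at least $\mu(O)/\rho$.

Follow one feature $q$ along the branch leading to an output $(R,c_R)$. There are some steps into first children, with thresholds approaching the home cell from either side. There may then be one step into a second child, after which $q$ disappears. The earlier steps move neither the home cell nor the two cells used in this last step. Consequently, $c_R$ is obtained by applying to $h_0$, in each coordinate $q$, one of three functionals:

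- evaluation in the home cell;
- evaluation in an outer cell;
- evaluation in an outer cell minus evaluation in the corresponding inner cell.

In the last two cases, $R_q\subseteq O$.

Evaluation in a cell $I$ is integration against $\mathbf 1_I/\mu(I)$. Hence $c_R=\mathbb E[h_0\prod_q\chi_q]$, where $\chi_q$ depends only on $x'_q$ and satisfies
$$\mathbb E\chi_q\in\{0,1\},\qquad\mu(R_q)\,\mathbb E\chi_q^2\le2\rho.$$
Write each $\chi_q$ as its mean plus a centered part, and expand the product. The resulting terms are orthogonal to each other. Those with more than $D$ centered factors are also orthogonal to $h_0$, since each term of $h_0$ depends on at most $D$ features. The Cauchy–Schwarz inequality gives
$$c_R^2\,\mu(R)\le\mathbb E[h_0^2]\sum_{J\subseteq[d],\,|J|\le D}\ \prod_{q\in J}\mu(R_q)\,\mathbb E\chi_q^2\le(1+2\rho d)^D\,\mathrm{PG}^2(x,S).$$

Each summand of (9) meets $H=O(d+\log M)$ roundings, even if inputs and constants are rounded too. Also, $\mu(R\cap R')\le\sqrt{\mu(R)\mu(R')}$. For $Hu\le1$, the total error is therefore at most
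$$2Hu\Big(\sum_R|c_R|\sqrt{\mu(R)}\Big)^2\le2Hu\,M^2(1+2\rho d)^D\,\mathrm{PG}^2(x,S).$$
In both variants $\log M=O(D+\log n)$, which completes the proof of the following.

**Theorem 5.1.** *For every ensemble with at most $n$ nodes and depth at most $D$, every $S$ and all home cells, there is a division-free closed form of size*
$$\min\big\{\,n^{O(\log(2+D/\log n))},\ O(4^DDn^2)\,\big\}$$
*that equals $\mathrm{PG}^2(x,S)$ in exact arithmetic. Under $\mathcal N(0,\sigma^2)$ perturbations it is $b$-accurate with $b=O(D\log(n+n\sigma/\gamma))$, where $\gamma$ is the least length of a cell. In particular, it is stable on the Gaussian family.*

The precision depends neither on the leaf values nor on how small the gap is. The rewriting itself takes $M\cdot\mathrm{poly}(n)$ steps and forms only signed sums of leaf values, which must be computed exactly.

## 6 Conclusion

We determined, up to a constant in the exponent, the worst-case size of stable closed forms for $\mathrm{PG}^2$ under Gaussian perturbations. The quadratic bound of Gajewski et al. can be kept with a proof of stability at constant depth. It becomes a larger polynomial at depth $C\log n$, and no polynomial bound holds beyond logarithmic depth. For arbitrary independent perturbations, stable division-free closed forms can require size exponential in the number of trees. The constants in these exponents remain to be determined.
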